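# The Cost of Lossless Decoding: Certificates and Reveal Order in Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion language models are often decoded greedily. Blocks of $b$ positions are filled from left to right, and each forward pass commits the most confident token of the active block. We ask how many passes are needed to produce the same $n$ tokens when arbitrary conditional queries are allowed. Suppose that the denoiser returns the conditionals of one full-support law on a vocabulary of at least four tokens, and that the greedy output has probability at least $2^{-I}$. We prove that the worst-case cost is
$$\min\{\,n,\ 2^{I},\ bI/\log(2b)\,\}$$
up to a factor $O(\log n)$. The cost is thus linear in $I$ for left-to-right decoding and exponential in $I$ for pure confidence order. In the latter case a confidence-threshold rule is lossless and optimal up to a constant, and polynomially large batches save at most a logarithmic factor in rounds. The linear bound comes from a certificate that checks a draft of any length with $O(\log n)$ expected passes. It extends, in law, to temperatures at most one and to top-$k$ and nucleus sampling. For argmax commits it also extends, with one more logarithm, to incoherent denoisers whose outputs are within a constant factor of coherent ones.

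## 1 Introduction

A parallel decoder commits tokens without observing their dependence. Anonymous (2027) organize what can be certified about such a step by the information available: entropies, marginal vectors, or additional passes with positions clamped. Three obstacles separate their certificates from a faster decoder with a guarantee. The certificates concern categorical commits, whereas their most accurate decoders use argmax commits. In their experiments the clamped passes cost more than they save. Finally, the certificates require coherent outputs, which they find to fail on LLaDA (Nie et al., 2025).

We study the end-to-end question behind these obstacles. Fix the sequential decoder that one would run if passes were free. *How many passes, including all those spent on certificates, are needed to reproduce it?* The answer depends on the surprisal of the output and on how much freedom the decoder has to choose its order (Table 1).

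**Table 1:** Passes needed to reproduce a sequential decoder with a coherent denoiser. Here $I\ge1$ bounds the surprisal of the output, in expectation for the last row. The general lower bounds assume $|\mathcal V|\ge4$.

| Reference decoder | Upper bound | Lower bound | Results |
|---|---|---|---|
| greedy, left to right | $O(I\log n)$ | $\Omega(\min\{n,I\})$ | Thms. 8, 10 |
| greedy, block length $b\le 2^I$ | $O(I(b+\log n))$ | $\Omega(\min\{n,\,bI/\log 2b\})$ | Thms. 8, 10 |
| greedy, pure confidence order | $O(\min\{n,2^I\})$ | $\Omega(\min\{n,2^I\})$ | Thms. 4, 10 |
| temperature $\le1$, top-$k$, nucleus | $O(I(b+\log n))$ | – | Thm. 8 |

Our contributions are the following.

- **A global guarantee for confidence thresholds** (Section 3). Committing every token whose error is below the probability of the greedy output reproduces confidence-ordered decoding exactly. A rising threshold finishes within $2\lceil2^I\rceil$ passes.
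- **Conditional queries that pay for themselves** (Section 4). Randomly nested clamped passes give the bound $O(I(b+\log n))$. For left-to-right decoding at logarithmic surprisal this is $O(\log^2n)$, whereas queries at prefixes alone can require $\Omega(\sqrt n)$. For argmax commits, approximate coherence is enough.
- **The price of confidence order** (Section 5). With a single block, every algorithm needs $\Omega(\min\{n,2^I\})$ passes, whatever it queries. An output of probability $1/n$ can already force $\Omega(n)$ passes.

**Relation to prior work.** The threshold rule is due to Wu et al. (2026). They and Kasa et al. (2026) certify that one parallel step selects the joint argmax of its own reveal set. This does not identify the output of a sequential decoder, which may interleave other positions. Kasa et al. leave temperature, top-$k$ and nucleus sampling open. Speculative methods (Leviathan et al., 2023; Shlomi et al., 2026) are lossless, but in diffusion models they evaluate the states of the reference trajectory in batches, which saves rounds and not evaluations. Azangulov et al. (2026) use clamped passes to test approximate independence.

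Cai & Li (2026) sample at temperature one, in random order, to KL error $\varepsilon$ with $O((1+H/\varepsilon)\log n)$ passes, where $H$ is the entropy. Fu et al. (2025) prove a lower bound linear in the surprisal for rules that commit only confident tokens, and Wen et al. (2026) bound the rounds of rules that commit from products of marginals. The bounds against arbitrary queries of Anari et al. (2024), Chen et al. (2026) and Chen & Wang (2026) concern sampling from high-entropy codes. Our lower bound allows arbitrary queries and is exponential in the surprisal.

We borrow geometric levels from probabilistic counting (Flajolet & Martin, 1985), thinning from Lewis & Shedler (1979), and residual sampling from speculative decoding. Our view of confidence order is modeled on minimum-degree peeling (Matula & Beck, 1983). Pointer chasing (Nisan & Wigderson, 1993) was used by Assadi et al. (2024) for streaming lower bounds on graph cores. All proofs below are self-contained.

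## 2 Setup and the cost of reproducing a decoder

Logarithms are base two and $n\ge2$. A *state* $z$ reveals some positions of a sequence in $\mathcal V^n$ and masks the others. Except in Section 4.2, the denoiser is *coherent*: there is a full-support law $P$ on $\mathcal V^n$ such that a *pass* at $z$ returns $P_i(\cdot\mid z)$ for every masked $i$. The law $P$ belongs to the model and need not be the data distribution.

We write $P(z)$ for the probability of the revealed tokens. The *error* of a position is $e_i(z)=1-\max_vP_i(v\mid z)$, and the *surprisal* of a sequence is $\iota(x)=-\log P(x)$. An algorithm may query any states adaptively, and only passes are charged.

**Definition 1** (Reference decoders). Let $b$ divide $n$. A *block decoder* fills consecutive blocks of length $b$ from left to right, one token per pass. It selects a masked position $i$ of the active block as a deterministic function of the state and the returned marginals. It then draws the token from $\varphi(P_i(\cdot\mid z))$, where $\varphi$ maps probability vectors to probability vectors. The decoder is *mode-favoring* if $\varphi(q)(v)\ge q(v)$ whenever $q(v)>1/2$.

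The decoder $\mathrm{Greedy}_b$ selects the position of least error and commits its argmax, breaking ties by index.

Argmax, temperatures at most one, top-$k$ and nucleus sampling are all mode-favoring. $\mathrm{Greedy}_1$ decodes from left to right, and $\mathrm{Greedy}_n$ decodes in pure confidence order.

**Definition 2** (Cost of reproduction). For $I\ge1$, let $N(n,b,I)$ be the least number of passes with which some randomized algorithm returns $x=\mathrm{Greedy}_b(P)$ with probability at least $2/3$, for every $P$ such that $\iota(x)\le I$.

**Theorem 3** (Main result). *Let $|\mathcal V|\ge4$ and $\Lambda=\min\{n,\,2^I,\,bI/\log(2b)\}$. There are absolute constants $c,C>0$ such that*
$$c\,\Lambda\ \le\ N(n,b,I)\ \le\ C\,\Lambda\log n .$$
*Moreover, $N(n,n,I)=\Theta(\min\{n,2^I\})$.*

The algorithms behind the upper bounds never err when run to completion. Allowing failure only strengthens the lower bound.

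## 3 What marginals along the trajectory can reproduce

A *threshold step* with parameter $\theta$ commits the argmax at every position with $e_i(z)<\theta$. If there is no such position, it performs one step of $\mathrm{Greedy}_n$.

**Theorem 4** (Thresholds reproduce confidence order). *Let $x=\mathrm{Greedy}_n(P)$.*

*(i) Threshold steps with any fixed $\theta\le P(x)$ output $x$.*

*(ii) Let $K$ be an integer with $P(x)\ge1/K$. Using $\theta=1/k_t$ at pass $t$, where $k_t=K-\lfloor(t-1)/2\rfloor$, outputs $x$ in at most $\min\{n,2K\}$ passes.*

Neither part limits the size of a reveal set or the sum of its errors. Commits that discard less mass than $P(x)$ can be made in any order, and the greedy decoder exhausts them before it does anything else.

For left-to-right decoding we will do exponentially better in $I$. This requires queries away from the trajectory.

**Proposition 5** (Prefix queries are insufficient). *Let $n=g^2$ with $g\ge3$, $b=1$ and $I=2+\log g$. An algorithm as in Definition 2 that queries only states whose revealed positions form a prefix needs at least $\sqrt n/3$ passes.*

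## 4 Off the trajectory: conditional queries

### 4.1 A certificate for a whole draft

Fix a state $z$, a set $J$ of masked positions and a draft $y_J$. Let
$$F=P(X_J\ne y_J\mid z).$$
The union bound from the marginals can exceed $F$ by a factor $|J|$, since a sequence is counted once for each position at which it departs from the draft. We remove this overcounting with independent *levels* $L_j$, where $\Pr(L_j=k)=2^{-k}$ for $k\ge1$. Define
$$U=\sum_{j\in J}P\big(X_j\ne y_j\ \big|\ z,\ X_k=y_k\text{ for all }k\in J\text{ with }L_k>L_j\big).\tag{1}$$

**Lemma 6** (Level certificate). *Computing $U$ takes $O(\log n)$ expected passes. For every choice of levels $F\le U$, and $\mathbb E\,U\le2F/(1-F)$.*

The same levels locate the first departure from the draft.

**Lemma 7** (First departure). *With $O(\log n)$ expected passes one can sample exactly from the law of $\tau=\min\{j\in J:X_j\ne y_j\}$ under $P(\cdot\mid z)$, where $\min\emptyset=\infty$.*

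Suppose that $J$ consists of the next few blocks and that $U<1/2$. Consider one block $B$ of $J$, with the earlier blocks set to $y$. Let $\pi$ be the conditional probability of $y_B$ under $P$, and let $Q$ be the law with which a mode-favoring reference decoder fills $B$. We will show that $Q(y_B)\ge\pi$. Hence
$$Q=\pi\,\delta_{y_B}+(1-\pi)R\tag{2}$$
for a probability law $R$, the *residual law*.

**Algorithm 1.** Repeat the following, with fresh randomness, while masked blocks remain.

1. Take one pass, and let $y$ be the argmax tokens at the masked positions.
2. Draw a first departure $\tau'$ over all masked positions. Let $J$ be the union of the masked blocks that lie entirely to the left of $\tau'$.
3. Compute $U$ for $J$. If $U\ge1/2$, set $J=\emptyset$.
4. Draw a new first departure $\tau$ over $J$.
5. If $\tau=\infty$, commit $y_J$ and run the reference decoder on the next block, if there is one. Otherwise commit $y$ on the blocks before that of $\tau$, and fill the block of $\tau$ from its residual law.

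**Theorem 8** (Cost linear in the surprisal). *For every coherent denoiser and every mode-favoring block decoder, the output $X$ of Algorithm 1 has exactly the output law of that decoder. The expected number of passes is*
$$O\big((1+\mathbb E\,\iota(X))\,(b+\log n)\big).$$

The algorithm does not need a bound on the surprisal. By relabeling positions, the case $b=1$ covers every fixed reveal order.

### 4.2 Approximate coherence

For argmax commits the certificate tolerates constant-factor errors. Call a denoiser $\widehat P$ *$\kappa$-coherent* if some full-support law $P$ satisfies
$$\kappa^{-1}\le \widehat P_i(v\mid z)/P_i(v\mid z)\le\kappa$$
for all states $z$, masked positions $i$ and tokens $v$. The law $P$ need not be known.

**Proposition 9** (Lossless decoding without exact coherence). *Let $x$ be the output of any block decoder with argmax commits, run on a $\kappa$-coherent denoiser. Given $\kappa$, one can compute $x$ with certainty using*
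$$O\big(\log n+\kappa^3\,\iota(x)\,(b+\log^2n)\big)$$
*expected passes, where $\iota$ is the surprisal under $P$.*

The sequence reproduced is the incoherent denoiser's own output, and the factor $\kappa$ does not compound with the length.

## 5 The price of confidence order

**Theorem 10** (Lower bounds against arbitrary queries). *Let $|\mathcal V|\ge4$. There is an absolute constant $c>0$ with the following properties.*

*(i) $N(n,b,I)\ge c\Lambda$.*

*(ii) For $b=n$, an algorithm that makes up to $W$ simultaneous passes per round, and succeeds as in Definition 2, needs at least $c\min\{n,2^I\}/\log(2W)$ rounds.*

A confidence-ordered decoder has memory that its output does not record, namely the set of positions it has revealed. Our construction has $D$ pairs of positions, all likely to equal $0$. The decoder first commits one position from each pair, and its last few choices determine its next choice through a hidden table. It thereby carries out $D$ dependent steps, although its output has probability $\Omega(1/D)$. Cancellations ensure that a query reads only table entries close to the choices that it guesses.

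The choices are made through confidence gaps of at least $1/\mathrm{poly}(nW)$, so the bound does not rest on exponentially small differences.

## 6 Limitations and conclusion

The bounds are worst-case statements about black-box access. We report no experiments and have not optimized constants. A factor $O(\log n)$ remains open for general $b$. The upper bounds need coherence, or $\kappa$-coherence at all states for Proposition 9, and we do not claim that a trained model satisfies either. Definition 1 also excludes decoders that choose the position after sampling candidate tokens.

Within this model, the cost of reproducing greedy decoding is determined up to that logarithm. With short blocks, conditional queries replace one pass per token by $O(b+\log n)$ passes per bit of surprisal. With a single block, the same queries improve on a confidence threshold by at most a constant factor in the worst case.

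# A Proofs for Section 3

At a state $z$, committing token $v$ at position $i$ *discards* the mass $P(z)(1-P_i(v\mid z))$. A step of $\mathrm{Greedy}_n$ makes a commit that discards the least mass. We use the following observation here and in Appendix C.

$(\ast)$ If a sequence $x$ agrees with $z$, then every commit that discards less than $P(x)$ agrees with $x$.

## A.1 Proof of Theorem 4

Put $p=P(x)$, and write $x_S$ for the state that reveals $x$ on $S$. Call $i\notin S$ *forced at $S$* if $P(X_S=x_S,\,X_i\ne x_i)<p$. Call $S$ *closed* if no position is forced at $S$.

A position forced at $S$ is forced at every superset that omits it. Intersections of closed sets are therefore closed, and every $S$ has a smallest closed superset $\mathrm{cl}(S)$. Adding forced positions to a subset of a closed set never leaves that closed set.

By $(\ast)$, a commit at $x_S$ that discards less than $p$ writes $x_i$ at a forced position $i$. In particular, a greedy step at a non-closed set adds a forced position.

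Let $G_0\subset G_1\subset\cdots$ be the sets revealed by $\mathrm{Greedy}_n$. Starting from $G_k$, that decoder adds forced positions until its set is closed. It therefore visits $\mathrm{cl}(G_k)$.

Now consider any decoder each of whose steps is either a greedy step or a set of commits that each discard less than $p$. We claim that its state is always $x_S$, with $G_k\subseteq S\subseteq\mathrm{cl}(G_k)$ for some $k$. This holds initially, and adding forced positions preserves it. The only other possibility is a greedy step at a closed $S$. In that case $S=\mathrm{cl}(G_k)=G_{k'}$ for some $k'$, and the step leads to $x_{G_{k'+1}}$. This proves the claim, so every such decoder outputs $x$.

In (i), a commit below the threshold discards less than $\theta\le p$, and the claim applies.

For (ii), let $z_t$ be the state at pass $t$. We show by induction that $z_t$ agrees with $x$ and that $P(z_t)\le k_t/K$. These statements give $k_t\ge Kp\ge1$, so the threshold is defined. They also show that commits below the threshold at pass $t$ discard less than $1/K\le p$, so $z_{t+1}$ agrees with $x$ by the claim.

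The inequality is trivial for $t\le2$. Suppose that pass $t+2$ occurs, and let $i$ be a position committed at pass $t+1$. It was not committed at pass $t$, so $e_i(z_t)\ge1/k_t$. Therefore
$$P(z_{t+2})\le P(z_t)\,(1-e_i(z_t))\le\frac{k_t-1}{K}=\frac{k_{t+2}}K .$$
Finally, $k_t\ge1$ implies $t\le2K$, and every pass commits at least one token. ∎

## A.2 Proof of Proposition 5

Split the positions into $g$ consecutive segments of length $g$. Under $P^0$ the segments are independent, and each is all ones with probability $1/g$ and all zeros otherwise. Obtain $P^\ell$ by making segment $\ell$ uniform over the vectors with a single one. This leaves the single-position marginals unchanged. To obtain full support, resample each token uniformly with the same sufficiently small probability in all these laws.

The greedy output for $P^0$ is all zeros. For $P^\ell$ it has a single one, in segment $\ell$. Each output has probability at least $1/(4g)$.

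A prefix state that reveals all or none of segment $\ell$ receives the same reply under $P^0$ and $P^\ell$. To succeed on both laws, the algorithm run on $P^0$ must query a prefix ending strictly inside segment $\ell$ with probability at least $1/3$. A prefix does so for at most one $\ell$. Summing over $\ell$ gives $g/3$ passes. ∎

# B Proofs for Section 4

The expected number of distinct levels is at most $\sum_{k\ge1}\min\{1,n2^{1-k}\}=O(\log n)$. For every nonempty $A\subseteq J$ and $j\in A$, we also have
$$\Pr\big(L_j=\max\nolimits_{k\in A}L_k\big)\le2/|A|.\tag{3}$$
This is trivial for $|A|=1$. Otherwise, condition on the largest other level $M\ge1$ and use $\Pr(L_j\ge M)=2\Pr(L_j>M)$. By symmetry, $j$ is the strict maximum with probability at most $1/|A|$.

Below, $X\sim P(\cdot\mid z)$ is independent of the levels, and $A=\{j\in J:X_j\ne y_j\}$.

## B.1 Proof of Lemma 6

All terms of (1) with the same level come from one pass. Let $Z$ count the elements of $A$ that attain the largest level in $A$, with $Z=0$ if $A$ is empty. Then
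$$\mathbb E[Z\mid L]=\sum_{j\in J}P\big(X_j\ne y_j,\ X_k=y_k\text{ whenever }L_k>L_j\ \big|\ z\big).$$
Each conditioning event in (1) has probability between $1-F$ and $1$. Hence
$$F\le\mathbb E[Z\mid L]\le U\le\frac{\mathbb E[Z\mid L]}{1-F}.$$
By (3), $\mathbb EZ\le2F$. ∎

## B.2 Proof of Lemma 7

**The scan.** Work on a scratch copy of $z$ and process the levels in decreasing order. Within a level, scan from left to right the positions that lie to the left of every departure found so far. Give each scanned position a token drawn from its exact conditional law given the scratch state. A departure ends the level.

By the chain rule, these tokens can be regarded as coordinates of one sample $X\sim P(\cdot\mid z)$. At the end, every position of $J$ to the left of the leftmost departure found has been scanned. That departure is therefore $\min A$, and none is found exactly when $A=\emptyset$.

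**Implementation.** Divide each level into segments as the scan proceeds. At the start of a segment, take a pass and let $\varepsilon_j$ be the current probability that $X_j\ne y_j$. The segment consists of the next eligible positions of the level, up to and including the first at which $\sum\varepsilon_j\ge1/2$. If the sum never reaches $1/2$, it contains all remaining eligible positions.

If the scan reaches $j$, the earlier positions of its segment agreed with $y$. This event had probability greater than $1/2$ at the start of the segment. The current probability of a departure at $j$ is thus at most $\alpha_j=\min\{1,2\varepsilon_j\}$.

With probability $1-\alpha_j$, write $y_j$ without a pass. Otherwise take a pass to obtain the current conditional law $q$. Write each $v\ne y_j$ with probability $q(v)/\alpha_j$, and write $y_j$ with the remaining probability. The resulting token has law $q$.

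**Cost.** A segment costs at most $1+2\sum\varepsilon_j$ expected passes. This is at most $4\sum\varepsilon_j$, except for at most one segment per level. Given the history at the start of the segment, $\sum\varepsilon_j$ is the expected number of elements of $A$ in it. Segments are disjoint, so the total expected cost is at most
$$O(\log n)+4\,\mathbb E\,\#\{j\in A:\ j\text{ lies in a segment}\}.$$
The $i$-th leftmost element of $A$ lies in a segment only if no element of $A$ to its left has a strictly higher level. By (3), this has probability at most $2/i$ given $X$. Summing over $i\le n$ completes the proof. ∎

## B.3 Proof of Theorem 8

**The residual law.** After step 3, Lemma 6 gives $P(y_J\mid z)>1/2$. At every state obtained from $z$ by revealing part of $y_J$, each remaining token of $y_J$ therefore has conditional probability above $1/2$. The map $\varphi$ does not decrease these probabilities. Multiplying along the path on which the reference decoder writes $y_B$ gives $Q(y_B)\ge\pi$, which proves (2).

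Following that path takes $b$ passes. It yields $\pi$, and also the probability $d_j$ that the reference decoder first departs from $y$ at its $j$-th step. To sample $R$, choose step $j$ with probability $d_j/(1-\pi)$, and output $y_B$ with the remaining probability. If $j$ is chosen, draw its token from the reference rule conditioned on departing, and finish the block with the reference decoder. This uses at most $2b$ passes in total.

**Exactness.** Condition on steps 1–3. Steps 4 and 5 are equivalent in law to the following procedure. Visit the blocks of $J$ in order, and toss a fresh coin for each. With probability $\pi$, write $y_B$ and continue. Otherwise draw the block from $R$ and end the iteration. If all blocks of $J$ are passed, run the reference decoder on the next block.

By (2), every block has the reference law conditionally on everything that preceded it. The output law is therefore that of the reference decoder.

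**Cost.** Given the past, an iteration costs $O(b+\log n)$ expected passes. It also commits at least one block. It remains to bound the number of iterations.

Let $F(t)$ be the probability under $P(\cdot\mid z)$ of a departure at or before position $t$. Represent $\tau'$ as $\min\{t:F(t)\ge V\}$, with $V$ uniform on $[0,1]$. Call the iteration *good* if $V\in[1/20,1/10]$, step 3 finds $U<1/2$, and $\tau=\infty$.

For such $V$, the probability of a departure in $J$ is at most $1/10$. Lemma 6 gives $\mathbb EU\le2/9$, so $U<1/2$ with probability at least $5/9$. Given the past, the iteration is good with probability at least
$$\tfrac1{20}\cdot\tfrac59\cdot\tfrac9{10}=\tfrac1{40}.$$

A good iteration with $\tau'=\infty$ finishes the sequence. Any other good iteration commits all positions through $\tau'$. If these tokens all agree with $y$, their probability given $z$ is $1-F(\tau')\le19/20$. If one differs from $y$, that token alone has probability at most $1/2$. In both cases the surprisal of the committed prefix grows by at least $1/20$.

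There are thus at most $1+20\,\iota(X)$ good iterations. The expected number of iterations is at most $40(1+20\,\mathbb E\iota(X))$. ∎

## B.4 Proof of Proposition 9

We decode a run $J$ of consecutive blocks recursively, starting with the whole sequence. Let $y_J$ be the current argmax tokens of $\widehat P$, and let $\widehat U$ be (1) computed from $\widehat P$ with fresh levels. If $\widehat U<1/(2\kappa^2)$, commit $y_J$. Otherwise the call *fails*. We then run the reference decoder if $J$ is a single block, and recurse on its two halves, in order, if it is not.

If the call does not fail, then $F\le U\le\kappa\widehat U<1/(2\kappa)$. At every state that adds part of $y_J$, each remaining position departs from $y$ with $P$-probability at most $F$. It therefore departs with $\widehat P$-probability below $1/2$. The reference decoder writes $y_J$ whatever order it chooses, so the output is always $x$.

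Let $\iota_J$ be the surprisal of $x_J$ given the preceding blocks of $x$. If $\iota_J<1/(2\kappa)$, then $1-2^{-\iota_J}<1/(2\kappa)$. This implies $y_J=x_J$ and $F\le\iota_J<1/2$. Lemma 6 gives $\mathbb E\widehat U\le4\kappa\iota_J$, so the call fails with probability at most $8\kappa^3\iota_J$. For larger $\iota_J$ this bound is trivial.

The values $\iota_J$ of disjoint runs sum to at most $\iota(x)$. The expected number of failures is therefore at most $8\kappa^3\iota(x)$ at each of the $O(\log n)$ depths, and also among all single blocks. Each call costs $O(\log n)$ expected passes, and each failed single block costs $b$ more. ∎

## B.5 The upper bounds in Theorem 3

The reference decoder uses $n$ passes, and Theorem 4 gives the upper bound for $b=n$. By Markov's inequality, a zero-error algorithm stopped at three times a bound on its expected cost meets Definition 2. We use that $u/\log(2u)$ equals $1$ at $u=1,2$ and increases for $u\ge2$.

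If $b\le2^I$, then $bI/\log(2b)\le2^I$. Theorem 8 gives
$$O(I(b+\log n))=O\Big(\frac{bI}{\log 2b}\,\log n\Big).$$

If $b>2^I$, then $2^I\le2bI/\log(2b)$ and $I\le\log n$. For argmax commits, every certified block equals its draft, so Algorithm 1 may always take $\tau=\infty$. In step 5, apply Theorem 4 with $K=\lceil2^I\rceil$ to the conditional law of the next block. This is valid because the greedy value of that block has conditional probability at least $2^{-I}$. The expected cost becomes $O(I(2^I+\log n))=O(2^I\log n)$. ∎

# C Proofs for Section 5

We prove a lower bound for a table game, embed one copy of the game in a block, and then combine blocks so that a pass reaches at most two copies.

## C.1 A table game

Put $s=2\lceil\log(24n^2W)\rceil$ and $\Gamma_k=\{j\ge1:k-s\le j<k\}$. A *chain* of length $D$ consists of tables $T_k:\{0,1\}^{\Gamma_k}\to\{0,1\}$ for $k\le D$. Its *path* $a\in\{0,1\}^D$ is defined by $a_k=T_k(a_{\Gamma_k})$.

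A *probe* names one chain and at most $W$ strings $g\in\{0,1\}^D$. For every $k$ and every named $g$, it returns all entries $T_k(u)$ with $u$ within Hamming distance one of $g_{\Gamma_k}$.

**Lemma 11.** *Take $m$ independent uniformly random chains, with $mD\le n$. An algorithm that finds the last bits of all $m$ paths with probability at least $2/3$ needs at least $mD/(84\log 2W)$ probes.*

*Proof.* Suppose that it makes at most $R\le n$ probes, since otherwise there is nothing to prove. Generate each chain by drawing a uniform path $a$ and independent uniform tables $T'$, and overwriting $T'_k(a_{\Gamma_k})$ with $a_k$. The resulting tables $T$ are uniform.

We simulate the replies while exposing each path only up to a frontier $f$, initially $0$. On a probe, expose further bits of the named path one at a time. Stop when every named string disagrees with $a$ at two of the newly exposed bits, or when bit $D$ has been exposed. Let $f'$ be the new frontier. Answer from $T$ for $k\le f'$ and from $T'$ for $k>f'$.

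These answers depend only on $T'$ and on exposed bits. In the simulation, unexposed bits therefore remain independent and uniform given the history.

A fixed string agrees with $t$ uniform bits in all but at most one place with probability $(t+1)2^{-t}\le2^{1-t/2}$. The expected advance per probe is thus at most
$$\sum_{t\ge0}\min\{1,\,2W2^{-t/2}\}\le7\log(2W).$$
All frontiers reach $D$ with probability at most $7R\log(2W)/(mD)$. Conditionally on some frontier staying below $D$, the algorithm succeeds with probability at most $1/2$.

A simulated reply is wrong only if, for some $k>f'$, the window $a_{\Gamma_k}$ is within distance one of a named $g_{\Gamma_k}$. If $k-s\le f+1$, this window contains both newly exposed disagreements, so this is impossible. Otherwise the window consists of $s$ bits that were unexposed before the probe. The probability of any wrong reply is therefore at most $RWD\,2^{1-s/2}\le1/12$.

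The real and simulated runs agree until the first wrong reply. Hence
$$\frac23\le\frac12+\frac{7R\log(2W)}{mD}+\frac1{12},$$
which gives the claim. ∎

## C.2 Embedding a chain in one block

For a signed measure $\sigma$, write $\sigma(z)$ for the total weight of the sequences that agree with $z$.

**Lemma 12.** *Let $D=1$ or $D\ge3$. There is a full-support law $\rho$, on one position if $D=1$ and on $4D$ positions otherwise, and for each chain $T$ a signed measure $\sigma_T$ of total weight zero with $|\sigma_T|\le\rho$, such that:*

*(a) For every $\varepsilon\in(0,1)$, the single-block greedy output $x$ for $\rho+\varepsilon\sigma_T$ determines $a_D$ and satisfies $\rho(x)\ge1/(6D)$.*

*(b) Each state $z$ has a string $g(z)\in\{0,1\}^D$ such that $\sigma_T(z)$ depends on $T$ only through the entries $T_k(g(z)_{\Gamma_k})$. Revealing one more position changes at most one bit of $g(z)$.*

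*Proof.* For $D=1$, take $\rho(0)=\rho(1)=0.4$, spread the remaining mass over the other tokens, and put $\sigma_T=0.4(-1)^{a_1}(\delta_0-\delta_1)$.

Now let $D\ge3$. We use unnormalized weights, and divide $\rho$ and $\sigma_T$ by the total weight of $\rho$ at the end.

**The graph.** The positions are *clocks* $t_1,\dots,t_{2D}$ and *pairs* $(r_k^0,r_k^1)$ for $k\le D$. Put $B=8D$ and $h_k=8B-4k$. Introduce the following weighted edges, for both $c\in\{0,1\}$.

| Edge | Range | Weight |
|---|---|---|
| $\{t_j,t_{j+1}\}$ | $j<2D$ | $3B$ |
| $\{t_k,r_k^c\}$ | $k\le D$ | $B$ |
| $\{r_k^c,t_{k+1}\}$ | $k\le D$ | $2$ |
| $\{r_k^c,t_{D+1+k}\}$ | $k<D$ | $B$ |

The *degree* of a position is the total weight of the edges and singletons that contain it. Add one weighted singleton at each position so that the degrees are:

- $h_k+B$ at $r_k^c$;
- $h_0-1$ at $t_1$;
- $h_k+1+3B$ at $t_{k+1}$, for $1\le k\le D$;
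- $10B$ at $t_j$, for $j\ge D+2$.

All singleton weights are positive. The singleton at $r_k^c$ has weight $h_k-B-2\in(6B,7B)$ for $k<D$, and weight $h_D-2>7B+1$ for $k=D$.

Identify each edge and singleton with its $0/1$ indicator sequence. Committing a position to $0$ then deletes the edges and singleton that contain it. The graph weight discarded is its current degree.

**The tables.** On a pair, define the signed measures
$$\mu_0=\delta_{(0,2)}-\delta_{(1,2)},\qquad\mu_1=\delta_{(2,0)}-\delta_{(2,1)},\qquad\nu=\delta_{(0,1)}-\delta_{(1,0)}.$$
For $u\in\{0,1\}^{\Gamma_k}$, let $\beta_{k,u}$ be the product of $\mu_{u_j}$ on each pair $j\in\Gamma_k$, of $\nu$ on pair $k$, and of $\delta_0$ at every other position. With $\gamma=1/(8D4^s)$, put
$$\sigma_T=\gamma\sum_{k,u}(-1)^{T_k(u)}\beta_{k,u}.$$
Let $\rho$ be the sum of the graph weights, the measure $\gamma\sum_{k,u}|\beta_{k,u}|$, and a uniform measure of total weight $1/4$.

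Then $|\sigma_T|\le\rho$, and $\sigma_T$ has total weight zero. The measure $\rho+\varepsilon\sigma_T$ consists of the graph weights plus a nonnegative *remainder* of total weight at most $1/2$. Moreover, $\rho$ is invariant under swapping the two positions of any pair.

**Proof of (b).** Set $g(z)_j=0$ if $r_j^0$ is revealed with value $0$ or $1$, and $g(z)_j=1$ otherwise. In the first case $\mu_1$ gives weight zero to the state of pair $j$, and in the second case $\mu_0$ does. Hence $\beta_{k,u}(z)=0$ unless $u=g(z)_{\Gamma_k}$.

**Proof of (a): following the path.** We claim that the decoder begins by committing $0$ at
$$t_1,\ r_1^{a_1},\ t_2,\ r_2^{a_2},\ \dots,\ t_D,\ r_D^{a_D},\ t_{D+1}.$$
Throughout this phase every pair has a masked position. A nonzero commit would discard at least two of their singletons, of total weight above $12B$. The commits above discard less than $8B$, so it suffices to compare commits of $0$. The remainder cannot reverse a degree gap of at least $1$.

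Initially $t_1$ has degree $8B-1$, and all other degrees exceed $8B$. Suppose that the claimed commits have been made through $t_k$, with $k\le D$. The degrees of the masked positions are then:

- $h_k$ at $r_k^0$ and $r_k^1$;
- $h_k+1$ at $t_{k+1}$;
- $h_j-2\ge h_k+2$ at the masked position of each pair $j<k$;
- more than $8B$ everywhere else.

The next commit is therefore in pair $k$. By symmetry, its two options discard the same $\rho$-weight, so $\sigma_T$ decides between them.

A term $\beta_{k',u}$ with $k'>k$ contributes nothing to either option, because pair $k'$ is masked and $\nu$ has total weight zero. A term with $k'<k$ contributes nothing, because it is supported on sequences that are zero on pair $k$.

For $j<k$, the current state of pair $j$ has weight $1$ under $\mu_{a_j}$ and weight $0$ under $\mu_{1-a_j}$. Among the terms with $k'=k$, only $u=a_{\Gamma_k}$ survives. It contributes $-\varepsilon\gamma$ to the weight discarded at $r_k^{a_k}$ and $+\varepsilon\gamma$ at the other position. The decoder commits $r_k^{a_k}$.

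This lowers the degree of $t_{k+1}$ to $h_k-1$, while all other degrees are at least $h_k$. The decoder commits $t_{k+1}$ next, which completes the induction.

**Proof of (a): the output.** Let $x$ be the indicator sequence of $r_D^{1-a_D}$. It agrees with the current state and has weight above $7B+1$. At every later state that agrees with $x$, some commit discards less than that:

- If a clock is masked, the first masked clock has degree at most $10B-3B-B=6B$.
- If no clock is masked, a masked position of a pair $k<D$ has only its singleton left, of weight below $7B$.
- If only $r_D^{1-a_D}$ is masked, committing it to $1$ discards only part of the remainder.

By $(\ast)$, the decoder outputs $x$, which determines $a_D$.

Summing the initial degrees, the total weight of $\rho$ is at most $2D\cdot9B+2D\cdot11B+1/2\le41DB$. After normalization, $\rho(x)\ge7/(41D)\ge1/(6D)$. ∎

## C.3 Proof of Theorem 10

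At least one pass is always needed, since different laws can concentrate on different sequences. We may therefore assume $I\ge7$.

Set $D=1$ if $b<12$, and $D=\lfloor\min\{b/4,\,2^I/30\}\rfloor\ge3$ otherwise. The construction of Lemma 12 then fits in one block. Put
$$m=\min\Big\{\Big\lfloor\frac{I-1}{\log(15D)}\Big\rfloor,\ \Big\lceil\frac n{2b}\Big\rceil\Big\}\ge1 .$$
We have $mD\le n$ and $D=\Theta(\min\{b,2^I\})$. If $2^I\le b$, then $mD\ge D=\Omega(2^I)$. Otherwise $mD=\Omega(\min\{bI/\log 2b,\,n\})$. In both cases $mD=\Omega(\Lambda)$.

**Combining the copies.** Each copy of the construction is followed by one *flag* position. Let $\lambda$ be a full-support law on $\mathcal V$ with $\lambda(0)=0.4$ and $\lambda(1)=\lambda(2)=0.2$. Let $\omega$ be its restriction to the other tokens, which has total weight $0.2$. Put $\chi=0.4\,\delta_0-0.2\,\delta_1-0.2\,\delta_2$, which has total weight zero.

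For independent uniform chains $T^1,\dots,T^m$, define
$$P=(\rho\otimes\lambda)^{\otimes m}+\frac1{2m}\sum_{\ell=1}^m(\rho\otimes\chi)^{\otimes(\ell-1)}\otimes(\sigma_{T^\ell}\otimes\omega)\otimes(\rho\otimes\lambda)^{\otimes(m-\ell)}.\tag{4}$$
Each summand has total weight zero and is bounded in absolute value by the first term. Hence $P$ is a full-support probability law.

Sum out the last flag. Place the copies and the other flags, in order, in $2m-1\le n/b$ separate blocks. Fill all unused positions with independent full-support tokens that equal $0$ with probability $1-1/(2n)$. These tokens affect neither the other conditionals nor the relative order of the other commits.

**The greedy output.** Suppose that the flags before copy $\ell$ have been decoded as $0$. Earlier summands of (4) vanish because $\omega(0)=0$. Later summands vanish because their own copies are masked. Since $\chi(0)=\lambda(0)$, copy $\ell$ has conditional law $\rho+\sigma_{T^\ell}/(10m)$.

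By Lemma 12(a), its output $x^\ell$ determines the last bit of path $\ell$. The next flag has conditional law proportional to $\lambda+\eta\,\omega$ with $|\eta|\le1/2$, so it is also decoded as $0$.

By induction, the complete output $x$ determines the last bits of all $m$ paths. Its probability satisfies
$$P(x)\ge\tfrac12\prod_{\ell=1}^m0.4\,\rho(x^\ell)\ge\tfrac12(15D)^{-m}\ge2^{-I}.$$

**Simulating a pass.** The reply at $z$ is determined by the probabilities of $z$ and of its extensions by one token. Summand $\ell$ of (4) can be nonzero on a state only if $\ell$ is the first index whose flag is not revealed in $\{0,1,2\}$, where the last flag counts as masked. Over $z$ and its extensions, this index takes at most two values.

By Lemma 12(b), two probes with one string each therefore determine the entire reply. Lemma 11 with $W=1$ shows that at least $mD/168=\Omega(\Lambda)$ passes are needed. This proves (i).

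For $b=n$ we have $m=1$ and $D=\Theta(\min\{n,2^I\})$. A round of $W$ passes is then answered by one probe with $W$ strings, and Lemma 11 proves (ii). Together with Appendix B.5, this also completes the proof of Theorem 3. ∎
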